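# THE SIZE AND THE LOCATION OF SPURIOUS ENTROPY MINIMA FOR MULTIMODAL SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study all the local minima of the entropy contrast when the source densities are finite mixtures of normal modes of common width $\sigma$. For identically distributed sources, the largest number of sources that a local minimum can mix is finite. As $\sigma\to0$ it is of order $\eta^{-1}\log(1/\eta)$, where $\eta$ measures the gap between 1 and the highest side lobe of the characteristic function. Under a Diophantine condition, which holds for algebraic and for almost all mode centers, we find the exact constant. The number is then $\sigma^{-2/d+o(1)}$, where $d$ is the rational dimension of the differences between centers. For a fixed number of possibly different sources and small $\sigma$, we also give the complete list of local minima.

## 1. INTRODUCTION

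Under the whitening constraint, the output entropy is globally minimized by a source [1], but a descent algorithm may stop at a local minimum whose output is still a mixture. Pham, Vrins and Verleysen [2] showed that such spurious minima occur for two sources with narrow normal modes. A bimodal example is detailed in [3], and the closest earlier work [4] extends the existence result to any fixed number of sources. In another regime, Luo [5] found nearly normal log-concave pairs for which equal weights do not maximize the entropy. These works do not tell whether the minima found are the only ones, nor how narrow the modes must be for many sources to be mixed.

The model is $\mathbf X=\mathbf{AS}$, with $\mathbf A$ invertible and $K\ge2$ independent sources of equal variance. Extracting one source by negentropy maximization amounts to minimizing the differential entropy $H(w^{\mathrm T}\mathbf S)$ over the unit vectors $w$. As in [2, 4],
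$$S_j=U_j+\sigma V_j,$$
where the $U_j$ are nonconstant and take finitely many values, the $V_j$ are standard normal, and all these variables are independent. A local minimum, strict or not, *mixes* the sources for which $w_j\neq0$.

Two approaches are developed. Section 2 uses Fourier analysis to find how many identically distributed sources can be mixed as $\sigma\to0$. The centers need not be symmetric or lie on a lattice, and the answer depends on their arithmetic. Section 3 fixes $K$, allows different distributions, and proves the converse of the existence results of [2, 4].

The link between side lobes and the entropy of smoothed lattice sums appears in [6]. We also borrow the second derivative formula of [7], exponential tilting [8], level set estimates in the manner of Halász [9], and a zero bias identity [10].

## 2. THE FOURIER APPROACH

### 2.1. The side lobe gap

In this section the $U_j$ are copies of one variable $U$. Let $m(\sigma)$ be the supremum, over all $K$ and all local minima, of the number of sources mixed.

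Let $r$ be the smallest integer $\ge3$ for which the cumulant $\kappa_r$ of $U$ is nonzero. Some even $r'\ge4$ also has $\kappa_{r'}\ne0$, since the difference of two copies of $U$ is not normal. Let $e_1,\dots,e_d>0$ be differences of values of $U$ which form a basis of the rational span of all such differences. With $\Delta$ the range of $U$, put
$$\chi(u)=1-|\mathrm Ee^{\mathrm iuU}|^2,\qquad \omega(u)=\tfrac12[\chi(u)+\sigma^2u^2],\qquad \eta=\min_{u\ge1/\Delta}\omega(u)=\omega(u_\sigma).\tag1$$
As $\sigma\to0$, $\eta$ is equivalent to $1-\max_{u\ge1/\Delta}|\mathrm Ee^{\mathrm iuS_1}|$.

Write $\langle x\rangle$ for the distance from $x$ to the integers. We say that *condition (R)* holds if $d=1$, or if for every $\epsilon>0$ there is $c>0$ such that
$$\max_j\langle qe_j/e_1\rangle\ge cq^{-1/(d-1)-\epsilon}\quad\text{for all integers }q\ge1 .$$
Schmidt's theorem [11] gives this bound when the $e_j/e_1$ are algebraic. By the Borel–Cantelli lemma it also holds for almost all choices of $n$ centers, with $d=n-1$.

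**Lemma 1.** *For bounded $\sigma$, $\eta\le C\sigma^{2/d}$. Under (R), as $\sigma\to0$, one has $\sigma=\eta^{d/2+o(1)}$ and $u_\sigma\ge\eta^{-(d-1)/2+o(1)}$.*

*Proof.* The function $\chi(u)$ is comparable to $\sum_e\langle ue/2\pi\rangle^2$, where $e$ runs over the differences. Choose an integer $n$ such that every difference is an integer combination of the $e_j/n$. If $d=1$, use $u=2\pi n/e_1$ and $\eta\ge\sigma^2/(2\Delta^2)$.

If $d\ge2$, Dirichlet's theorem gives $1\le q\le C\sigma^{-(d-1)/d}$ with $\max_j\langle qe_j/e_1\rangle\le C\sigma^{1/d}$. Take $u=2\pi nq/e_1$. For the second claim, the integer $q\geq1$ nearest to $u_\sigma e_1/2\pi$ satisfies $\max_j\langle qe_j/e_1\rangle\le C\sqrt\eta$. So (R) gives the bound on $u_\sigma$, and we conclude with $\sigma u_\sigma\le\sqrt{2\eta}$. ∎

**Theorem 1.** *For identically distributed sources, $m(\sigma)$ is finite for every $\sigma>0$. As $\sigma\to0$,*
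$$\frac{r-1}2-o(1)\le\frac{m(\sigma)}{\eta^{-1}\log(1/\eta)}\le\frac{d+r-2}2+o(1).\tag2$$
*Under (R), the ratio tends to $(d+r-2)/2$ and $m(\sigma)=\sigma^{-2/d+o(1)}$.*

For instance, take three equally likely modes. With centers $\{0,1,3\}$ one has $d=1$, $r=3$ and $\eta\sim2\pi^2\sigma^2$, so that $m(\sigma)\sim(\pi\sigma)^{-2}\log(1/\sigma)$. With centers $\{0,1,2\sqrt2\}$, $\eta$ is of order $\sigma$, and $m(\sigma)$ is only of order $\sigma^{-1}\log(1/\sigma)$.

### 2.2. Derivative conditions

In the proof we work along a sequence on which $K\to\infty$, $\sigma$ is bounded and, for a fixed $\lambda>0$,
$$K\eta\ge\lambda\ell,\qquad \ell=\log K .\tag3$$
We center the sources and rescale them to unit variance. This changes neither $\eta$ nor the minima, and the scale factor is bounded above and below. Lemma 1 gives $\sigma\ge K^{-d/2}$ for large $K$.

The positive constants $c,C$ do not depend on $K,\sigma,w$. A quantity is *negligible* if it is $O(K^{-N})$ for every $N$. We write $a\preceq b$ if, for all $\epsilon,N>0$, $a\le K^\epsilon b+K^{-N}$ for large $K$, uniformly in the free variables. For random variables, $\|\cdot\|$ is the $L^2$ norm. We put $\beta=K^{-(r-2)/2}$ and $\zeta=\xi+\mathrm it$.

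Let $Z=w^{\mathrm T}\mathbf S=w^{\mathrm T}\mathbf U+\sigma V$ have density $p$ and score $\psi=-p'/p$. Define
$$\rho(z)=\psi(z)-z,\qquad D=\|\rho(Z)\|,\qquad L(\zeta)=\mathrm Ee^{\zeta Z}.$$
Let $M(\zeta)=\mathrm Ee^{\zeta S_1}$ and, near 0, $\Gamma(\zeta)=\log M(\zeta)-\zeta^2/2=\sum_{k\ge r}\kappa_k\zeta^k/k!$.

Since $\sigma^2\psi(z)=z-\mathrm E(w^{\mathrm T}\mathbf U|Z=z)$, we have $|\rho(z)|\le K^C(1+|z|)$, and the derivatives of $\rho$ are bounded functions. By Hoeffding's inequality $\mathrm P(|Z|>\ell)$ is negligible. Integration by parts gives
$$\mathrm Ef'(Z)=\mathrm E[Zf(Z)]+\mathrm E[\rho(Z)f(Z)].\tag4$$
Hence $\mathrm E[Z\rho]=0$, $\mathrm E\rho'=D^2$ and
$$\zeta L(\zeta)-L'(\zeta)=\mathrm E[\rho e^{\zeta Z}].\tag5$$
Solving (5) along the imaginary axis yields
$$|L(\mathrm it)-e^{-t^2/2}|\le D\int_0^{|t|}e^{(u^2-t^2)/2}du\le\frac{CD}{1+|t|}.\tag6$$

For $v\perp w$, put $W=v^{\mathrm T}\mathbf S$ and $Q=(W^2-\|v\|^2)V/\sigma$. As $V$ is independent of $(\mathbf U,W)$, integration by parts in $V$ gives
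$$\mathrm E[W^2\rho']=\|v\|^2D^2+\mathrm E[\rho Q],\qquad \mathrm E[Qe^{\zeta Z}]=\zeta\,\mathrm E[(W^2-\|v\|^2)e^{\zeta Z}].\tag7$$

**Lemma 2.** *At a local minimum, $\mathrm E[\rho S_j]=0$ for all $j$. Moreover $\mathrm E[W^2\rho']\ge(\mathrm E[Wf'(Z)])^2$ for $v\perp w$ and $f=\sin$ or $\cos$.*

*Proof.* Let $\|v\|=1$, $Z_\theta=Z\cos\theta+W\sin\theta$ and $a=\mathrm E[Wf'(Z)]$. By Gibbs' inequality,
$$H(Z_\theta)\le-\mathrm E\log p(Z_\theta)-a\theta\,\mathrm Ef(Z_\theta)+\log\mathrm Ee^{a\theta f(Z)},$$
with equality at $\theta=0$. So the right side has a local minimum at 0. Its first derivative there is $\mathrm E[\rho W]$, and its second derivative is $\mathrm E[W^2\rho']-2a^2+a^2\mathrm{var}f(Z)$. Use $\mathrm E[\rho Z]=0$ and $\mathrm{var}f(Z)\le1$. ∎

The next lemma combines the two conditions so that the leading cumulant cancels.

**Lemma 3.** *Let $w$ be a local minimum with $0<|w_1|,|w_2|\le\delta$, and let $Z'=Z-w_1U_1-w_2U_2$. There is a signed measure $\nu$ on $[-C,C]$, of total variation at most $C$, whose moments of orders $0,\dots,r-2$ vanish, such that*
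$$(r-2)D^2\le\int\mathrm E\rho'(Z'+\delta y)\,\nu(dy).$$

*Proof.* Let $v\perp w$ be a unit vector supported by the first two coordinates, and set
$$\mathcal L(f)=\mathrm E[(W^2+r-2)f'(Z)]-(r-1)\sum_{j=1}^2v_j^2\,\mathrm E[S_jf(Z)]/w_j .$$
By Lemma 2, $\mathcal L(\rho)\ge(r-2)D^2$. In the first term, $W^2$ can be replaced by $(v^{\mathrm T}\mathbf U)^2+\sigma^2$. In the second, since $U_j$ is centered,
$$\mathrm E[S_jf(Z)]/w_j=\sigma^2\mathrm Ef'(Z)+\int_0^1\mathrm E[U_j^2f'(Z-xw_jU_j)]\,dx .$$
Conditioning on $(U_1,U_2)$ gives $\mathcal L(f)=\int\mathrm Ef'(Z'+\delta y)\nu(dy)$, with the stated bounds on $\nu$. For $f(z)=e^{\zeta z}$,
$$\frac{\mathcal L(f)}{\zeta L(\zeta)}=\sum_{j=1}^2v_j^2\Big[\Gamma''(w_j\zeta)-(r-1)\frac{\Gamma'(w_j\zeta)}{w_j\zeta}\Big]+\Big[\sum_{j=1}^2v_j\Gamma'(w_j\zeta)\Big]^2 .$$
This is $O(\zeta^{r-1})$ at 0, so the moments vanish. ∎

### 2.3. Transform estimates

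For real $u$ and $x\in[-1,1]$,
$$|M(x+\mathrm iu)|^2=M(x)^2e^{-\sigma^2u^2}[1-\chi_x(u)],\qquad\chi_x(u)=(1+O(x))\chi(u).\tag8$$
Here $\chi_x$ is defined like $\chi$, for the law of $U$ tilted by $e^{xU}$. The estimate holds because $\chi$ is the mean of the nonnegative variable $1-\cos u(U_1-U_2)$.

For a set $A$ of indices, let
$$Y=\sum_{j\in A}w_jU_j+\sigma V,\qquad s^2=\mathrm{var}\,Y,\qquad\Omega(t)=\tfrac12\Big[\sum_{j\in A}\chi(w_jt)+\sigma^2t^2\Big]\ge\sum_{j\in A}\omega(w_jt).$$
Suppose that $\max_A|w_j|\le sK^{-c}$ and $|\xi|\le2\ell/s$. The cumulant expansion and (8) give
$$\begin{aligned}\mathrm Ee^{\zeta Y}&=(1+o(1))e^{s^2\zeta^2/2}&&\text{for }|t|\le2\ell/s,\\ |\mathrm Ee^{\zeta Y}|&\le C\exp\{s^2\xi^2/2-(1-K^{-c/2})\Omega(t)\}&&\text{for all }t.\end{aligned}\tag9$$
The second bound still holds when two terms $w_jU_j$ are removed from $Y$.

Let $\mathcal T=\{t:\Omega(t)\le\ell^2\}$. On $\mathcal T$ one has $|t|\le2\ell/\sigma$. Outside $\mathcal T$, the second bound is at most $Ce^{s^2\xi^2/2}e^{-\ell^2/4-\sigma^2t^2/4}$, so these frequencies are negligible in the integrals below.

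Write $\hat q(\zeta)=\int e^{\zeta y}q(y)dy$, and let $\phi_s$ be the centered normal density of variance $s^2$, with $\phi=\phi_1$. Fourier inversion on the line $\xi=y/s^2$ gives
$$|q(y)|\le s\,\phi_s(y)\,e^{-s^2\xi^2/2}\int|\hat q(\xi+\mathrm it)|\,dt .\tag{10}$$
Finally, $\omega(u)\ge cu^2$ for $|u|\le1/\Delta$, so (3) implies
$$\omega(u)\ge\lambda\ell/K\quad\text{for }|u|\ge\ell/\sqrt K.\tag{11}$$

**Lemma 4.** *Let $|w_1|\le\dots\le|w_K|$ and $b_j=\max(|w_j|,\sigma/\sqrt K)$. Fix $\epsilon\in(0,1/4)$. There is $k\ge(1-\epsilon)K$, equal to $K$ if the weights are equal, such that for $A=\{1,\dots,k\}$:*

*(a) $b_k\le C\ell s/\sqrt K$;*

*(b) $\mathcal T$ has measure at most $\ell^C/s$;*

*(c) the density of $Y$ is $(1+o(1))\phi_s$ on $[-\ell s,\ell s]$. The same holds after adding an independent centered normal variable of standard deviation $o(s/\ell)$.*

*Proof.* For every $n$, $\sum_{k>n}\log(b_k/b_{k-n})\le n\log(b_K/b_1)\le Cn\ell$. Apply this with $n=\lceil K/\ell^2\rceil$ and with $n'=\lceil c_0K\rceil$, where $c_0$ is small in terms of $\epsilon$. We find $k\ge(1-\epsilon)K$ with
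$$b_{k-n}\ge b_k/2,\qquad b_{k-n'}\ge K^{-1/4}b_k .$$
Note that $s\le\sqrt{2K}\,b_k$. If $b_k\le2\sigma/\sqrt K$, then $s$ is comparable to $\sigma$, and (a) and (b) are immediate. Otherwise the last $n$ weights in $A$ are at least $b_k/2$ in modulus, which gives (a).

To get (b) in this case, consider $\mathcal N=\{u:\omega(u)\le2\ell^4/K\}$. The homomorphism $u\mapsto((ue/2\pi\bmod1)_e,\sigma u)$ takes values in a space of fixed dimension, and the distance from the image of $u$ to 0 is comparable to $\sqrt{\omega(u)}$. It sends $\mathcal N$ into a ball of radius $C\ell^2/\sqrt K$. By (11), points at distance at least $\ell/\sqrt K$ have images at distance at least $c/\sqrt K$. By packing, $\mathcal N$ has measure at most $\ell^C/\sqrt K$. For $t\in\mathcal T$, at least half of the last $n$ indices satisfy $w_jt\in\mathcal N$. Averaging over these indices bounds the measure of $\mathcal T$ by $C\ell^C/(\sqrt Kb_k)$, which proves (b).

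Next we show that $\Omega(t)\ge c\ell$ for $|t|\ge\ell/s$. If $|t|\le K^{1/3}/s$, then (a) gives $\Omega(t)\ge cs^2t^2$. For larger $|t|$, the last $n'$ indices satisfy $b_j|t|\ge cK^{1/12-1/2}$. Either one of them has $b_j=\sigma/\sqrt K$, and then $\sigma|t|\ge cK^{1/12}$, or (11) applies to all of them. In both cases $\Omega(t)\ge c\ell$.

Now (c) follows by applying (9), (b) and (10) to the difference between the density and $\phi_s$. The added normal variable multiplies the transform by a bounded factor, which tends to 1 for $|\zeta|\le2\ell/s$. ∎

The last estimate transfers information from the imaginary axis to a strip. Zeros of $M$ prevent a comparison factor by factor.

**Lemma 5.** *Suppose that $\max_j|w_j|\le K^{-c}$. Let $L_1$ and $L_2$ be the products of the $M(w_j\,\cdot)$ over a set of indices and over its complement. For $|\xi|\le\ell$ and complex $|\theta_1|,|\theta_2|\le1/\ell$,*
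$$e^{-\xi^2/2}|L_1(\zeta+\theta_1)L_2(\zeta+\theta_2)|\preceq\int_{-1/\ell}^{1/\ell}|L(\mathrm it+\mathrm iy)|\,dy .$$
*The left side is also at most $Ce^{-\sigma^2t^2/4}$.*

*Proof.* The last claim follows from (8). Put $\omega_j=\omega(w_jt)$. If $\sum\omega_j>\ell^2$, the left side is negligible by (8), because $\sqrt\omega$ is Lipschitz. Otherwise $J=\{j:\omega_j>1/8\}$ has at most $8\ell^2$ elements. Write $L_k(\mathrm it+u)=F_k(u)G_k(u)$, where $F_k$ collects the factors with $j\in J$.

We have $|F_k|\le2$ on $|u|\le K^{c/2}$. Thus, on $|u|\le2\ell$, $F_k$ is within $K^{-N}$ of a polynomial $P_k$ whose degree is bounded in terms of $N$. For bounded degrees, compactness and rescaling give
$$\sup_{|u|\le2\ell}|P_1|\ \sup_{|u|\le2\ell}|P_2|\le\ell^{C_N}\int_{-1/\ell}^{1/\ell}|(P_1P_2)(\mathrm iy)|\,dy .$$
For $j\notin J$ and real $|x|\le2\ell$, $|y|\le1/\ell$, formula (8) gives
$$\log\frac{|M(w_j(x+\mathrm it+\mathrm iy))|}{M(w_jx)\,|M(\mathrm iw_jt)|}=O\big(|w_jx|\omega_j+|w_jy|\sqrt{\omega_j}+w_j^2y^2\big).$$
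These errors sum to $O(1)$. Therefore
$$|G_1(\xi+\theta_1)G_2(\xi+\theta_2)|\le Ce^{\xi^2/2}\min_{|y|\le1/\ell}|(G_1G_2)(\mathrm iy)|,$$
and this minimum is at most 1. Multiplying the bounds for the $F_k$ and the $G_k$ ends the proof. ∎

### 2.4. Existence

Let $\sigma\to0$ and suppose that $u_\sigma\ge\eta^{-\alpha+o(1)}$. One may always take $\alpha=0$, and under (R) one may take $\alpha=(d-1)/2$. Fix $0<\lambda_0<\alpha+(r-1)/2$ and put $K=\lfloor\lambda_0\eta^{-1}\log(1/\eta)\rfloor$. Then $K\eta\sim\lambda_0\ell$, so (3) holds. We show that $w=K^{-1/2}(1,\dots,1)^{\mathrm T}$ is a local minimum, which gives both lower bounds in Theorem 1.

By permutation symmetry, $w$ is stationary and the Hessian on the sphere is a multiple of the identity. Take $W=(S_1-S_2)/\sqrt2$. The density of $Z\cos\theta+W\sin\theta$ is even in $\theta$, so this multiple is $\mathrm E[W^2\rho']=D^2+\mathrm E[\rho Q]$. The case $K=2$ of this reduction is in [2].

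Apply Lemma 4 with $Y=Z$ and $s=1$. On $\mathcal T$ one has $\chi(t/\sqrt K)\le2\ell^2/K$, hence $|L(\mathrm it)|=e^{-\Omega(t)+o(1)}$. At $t=\sqrt Ku_\sigma$, (6) gives
$$D\ge K^{1/2+\alpha-\lambda_0-o(1)}\ge\beta K^c .$$

Let $q(z)=p(z)\mathrm E(Q|Z=z)$. By (7), wherever $L(\zeta)\neq0$,
$$\hat q(\zeta)=\zeta\,[(\log M)''(\zeta/\sqrt K)-1]\,L(\zeta).$$
Let $|\xi|\le\ell$ and distinguish three ranges.

- For $|t|\le\ell$, the bracket is $O(\ell^{r-2}\beta)$.
- For $t\in\mathcal T$ with $|t|>\ell$, the bracket is $O(\ell/\sqrt K)$. Indeed, the normalized complex weights $\mathrm P(U=a)e^{\zeta a/\sqrt K}/\mathrm Ee^{\zeta U/\sqrt K}$ differ from $\mathrm P(U=a)$ by that order. Also $e^{-\xi^2/2}|\zeta L(\zeta)|\le C|tL(\mathrm it)|\preceq D$, by (9) and (6).
- Outside $\mathcal T$, use (9) with the first two terms removed.

By Lemma 4(b), (c) and (10), $|q|/p\preceq\beta+D/\sqrt K$ on $[-\ell,\ell]$. The event $|Z|>\ell$ contributes a negligible amount. Thus
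$$|\mathrm E[\rho Q]|\preceq D(\beta+D/\sqrt K),$$
which is $o(D^2)$. The Hessian is positive definite.

### 2.5. Nonexistence

A local minimum remains one when the sources with $w_j=0$ are discarded. If $m(\sigma)$ were infinite, or if the upper bound in (2) failed, we would thus get a sequence of local minima with no zero coordinate, satisfying (3) with some $\lambda>(d+r-2)/2$. In the second case this uses the monotonicity of $K/\log K$. We derive a contradiction in three steps.

**Step 1: the output is nearly normal.** We prove that, for some $\gamma>0$ and large $K$,
$$D\le\beta K^{-\gamma}.\tag{12}$$
Choose $\epsilon\in(0,1/4)$ with $\lambda'=(1-2\epsilon)\lambda>(d+r-2)/2$, and take $Y$ from Lemma 4. Put $\delta=b_{\lceil\epsilon K\rceil}$ and $\tau=\delta K^{1/4}$. Then $\delta\le C/\sqrt K$ and $\tau\le C\ell sK^{-1/4}$. Moreover,
$$\Omega(t)\ge(\lambda'-o(1))\ell\quad\text{for }|t|\ge\ell/(\delta\sqrt K).\tag{13}$$
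This follows from the term $\sigma^2t^2/2$ if $\delta=\sigma/\sqrt K$, and from (11) otherwise.

Take $\nu$ from Lemma 3, with transform $\hat\nu$, and put $R=w_1U_1+w_2U_2$. Expand
$$\frac{\hat\nu(\delta\zeta)}{e^{\tau^2\zeta^2/2}\,\mathrm Ee^{\zeta R}}=\sum_{k\ge r-1}c_k(\tau\zeta)^k,\qquad|c_k|\le C_kK^{-(r-1)/4}.$$
For a fixed $N$, the function
$$\varepsilon(\zeta)=\hat\nu(\delta\zeta)-e^{\tau^2\zeta^2/2}\,\mathrm Ee^{\zeta R}\sum_{k<N}c_k(\tau\zeta)^k$$
satisfies $|\varepsilon(\zeta)|\le C_N\min(1,|\tau\zeta|^N)$ for $|\xi|\le1/\tau$.

Let $V'$ be a further independent standard normal variable, $g(z)=\mathrm E\rho(z+\tau V')$ and $f(y)=\mathrm E\rho(y+Z-Y)$. Lemma 3 reads
$$(r-2)D^2\le\sum_{k=r-1}^{N-1}c_k\tau^k\,\mathrm Eg^{(k+1)}(Z)+\int f\tilde q,\tag{14}$$
where $\tilde q$ is the function with transform $\zeta\varepsilon(\zeta)\mathrm Ee^{\zeta(Y-R)}$.

We bound $\tilde q$ by (9) and (10). For $|\xi|\le\ell/s$ and $|t|\le\ell/(\delta\sqrt K)$ one has $|\tau\zeta|\le K^{-1/5}$. For the other $t\in\mathcal T$, use (13), $|\zeta|\le C\ell/\sigma$ and Lemma 4(b). By Lemma 4(c), on $|y|\le\ell s$ the ratio of $|\tilde q|$ to the density of $Y$ is at most
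$$K^{d/2-\lambda'+o(1)}+C_NK^{C-N/5}.$$
For $|y|>\ell s$, inversion on $\xi=\pm\ell/s$ gives $|\tilde q(y)|\le K^Ce^{\ell^2/2-\ell|y|/s}$, whose contribution is negligible. Note also that $\mathrm E|f(Y)|\le D$.

For the sum in (14), Lemma 4(c) and the independence of $Z-Y$ from $Y$ give $\|\rho(Z+\tau V')\|\preceq D$. Differentiating the normal kernel, we get $\|g^{(j)}(Z)\|\preceq\tau^{-j}D$. For a fixed polynomial $P$, (4) gives
$$\mathrm E[Pg^{(j+1)}]=\mathrm E[(ZP-P')g^{(j)}]+\mathrm E[P\rho g^{(j)}],$$
and $\|P(Z)\rho(Z)\|\preceq D$. Iterating from $P=1$ yields $|\mathrm Eg^{(k+1)}(Z)|\preceq D+\tau^{-k}D^2$. Since $N$ is arbitrary, (14) becomes
$$D^2\preceq K^{-(r-1)/4}D^2+(\delta^{r-1}+K^{d/2-\lambda'})D .$$
Absorbing the first term on the right proves (12).

**Step 2: consequences of (12).** Let $\Xi(\zeta)=\sum_j\Gamma(w_j\zeta)=\log L(\zeta)-\zeta^2/2$. By (5), $|\Xi'|\le CD$ on a fixed disc around 0. Cauchy's inequalities give $|\kappa_k\sum_jw_j^k|\le C_kD$ for all $k\ge3$. The even order $r'$ shows that $\max|w_j|\le K^{-c}$. A Taylor expansion of arbitrarily high fixed order then gives
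$$|\Xi(\zeta)|+|\Xi'(\zeta)|\preceq D\quad\text{for }|\zeta|\le3\ell .\tag{15}$$

Put $h=p-\phi$. By (6) and $|L(\mathrm it)|\le e^{-\sigma^2t^2/2}$, we have $\int h^2\le CD^2$ and $\sup|h|\preceq D$, so $p\le1$. Since $h'+zh=-\rho p$,
$$\int h'^2\le\int(h'+zh)^2+\int h^2\le CD^2 .$$
By Plancherel's formula,
$$\int_{|t|\ge\ell/2}t^2|L(\mathrm it)|^2dt\preceq D^2 .\tag{16}$$
Lemma 5, (16) and Schwarz's inequality give $e^{-\xi^2/2}\int_{|t|\ge\ell}|L(\zeta)|dt\preceq D$ for $|\xi|\le\ell$. With (9) and (10), it follows that $p=(1+o(1))\phi$ on $[-\ell,\ell]$.

**Step 3: a direction of descent.** The coordinates with $|w_j|\ge1/(2\sqrt K)$ carry at least three quarters of $\sum w_j^2$. Sort them by sign and dyadic size. We get $x\ge1/(2\sqrt K)$ and a set $B$ on which the $w_j$ have one sign, with
$$x\le|w_j|<2x,\qquad\mu=\sum_{j\in B}w_j^2\ge c/\ell .$$
By (12), $D\le CK^{-\gamma}x^{r-2}$.

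Define $v\perp w$ by $v_j=w_j(1_B(j)-\mu)$, and let $\Xi_B(\zeta)=\sum_{j\in B}\Gamma(w_j\zeta)$. With $L_1$ the product over $B$,
$$\Phi(\zeta,\theta)=\mathrm Ee^{\zeta Z+\theta W}=L_1(\zeta+(1-\mu)\theta)\,L_2(\zeta-\mu\theta).$$
For $|\zeta|\le2\ell$ and $|\theta|\le1/\ell$,
$$\log\Phi=\tfrac12\zeta^2+\tfrac12\|v\|^2\theta^2+\Xi(\zeta-\mu\theta)+\Xi_B(\zeta+(1-\mu)\theta)-\Xi_B(\zeta-\mu\theta).\tag{17}$$
By (15), the last three terms are $\preceq x^{r-2}$ in modulus.

Again let $q(z)=p(z)\mathrm E(Q|Z=z)$, so that $\hat q(\zeta)=\zeta(\partial_\theta^2-\|v\|^2)\Phi(\zeta,0)$. Apply Cauchy's inequality on $|\theta|=1/\ell$, using (17) for $|t|\le\ell$, and Lemma 5 with (16) for $|t|>\ell$. For $|\xi|\le\ell$ this gives
$$\int q(z)^2e^{2\xi z-\xi^2}dz=\frac{e^{-\xi^2}}{2\pi}\int|\hat q(\zeta)|^2dt\preceq x^{2r-4}.$$
If $|z-\xi|\le1$ and $|z|\le\ell$, then $1/p(z)\le Ce^{2\xi z-\xi^2}$ by Step 2. Sum over the integers $|\xi|\le\ell$ and add the negligible contribution of $|Z|>\ell$. We obtain $\|\mathrm E(Q|Z)\|\preceq x^{r-2}$. By (7),
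$$\mathrm E[W^2\rho']\le D^2+D\,\|\mathrm E(Q|Z)\|\preceq K^{-\gamma}x^{2r-4}.\tag{18}$$

On the other hand, (17) gives $\mathrm E[We^{\mathrm iZ}]=L(\mathrm i)[\Xi_B'(\mathrm i)-\mu\Xi'(\mathrm i)]$, where $L(\mathrm i)\to e^{-1/2}$. Since the weights in $B$ have one sign,
$$|\Xi_B'(\mathrm i)|\sim\frac{|\kappa_r|}{(r-1)!}\sum_{j\in B}|w_j|^r\ge cx^{r-2}/\ell,$$
whereas $|\Xi'(\mathrm i)|\preceq K^{-\gamma}x^{r-2}$. Lemma 2 then gives $\mathrm E[W^2\rho']\ge cx^{2r-4}/\ell^2$, which contradicts (18).

This proves the finiteness of $m(\sigma)$ and the upper bound. Together with Section 2.4 and Lemma 1, it completes the proof of Theorem 1. ∎

## 3. THE CLUSTER APPROXIMATION APPROACH

Now $K$ is fixed and the $U_j$ may have different distributions. Let $\mathcal U$ be the set of values of $\mathbf U$. Call a unit vector $w^*$ a *vertex* if the differences $u-u'$ of points of $\mathcal U$ which are orthogonal to $w^*$ span a hyperplane. There are finitely many vertices. It is shown in [4], and stated for $K=2$ in [2], that each vertex is a limit of local minima as $\sigma\to0$.

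**Theorem 2.** *Fix $K$ and the distributions of the $U_j$. For all sufficiently small $\sigma$, the local minima of $H(w^{\mathrm T}\mathbf S)$ on the unit sphere are in one-to-one correspondence with the vertices. Each is nondegenerate and lies within $o(\sigma)$ of its vertex.*

*Proof.* Let $F(x)=H(x^{\mathrm T}\mathbf U+V)$, so that $H(w^{\mathrm T}\mathbf S)=\log\sigma+F(w/\sigma)$. We now write $X=x^{\mathrm T}\mathbf U$, $Z=X+V$ and $W=v^{\mathrm T}\mathbf U$. The score of $Z$ satisfies $\psi'(Z)=1-\mathrm{var}(X|Z)$. The formulas of [7] are
$$\partial_vF=\mathrm E[W\psi(Z)],\qquad\partial_v^2F=\mathrm E[\mathrm{var}(W|Z)\psi'(Z)]-\mathrm E[g'(Z)^2],\tag{19}$$
where $g(z)=\mathrm E(W|Z=z)$. In particular,
$$x^{\mathrm T}\nabla F=\mathrm E\,\mathrm{var}(X|Z)=\mathrm E\,\mathrm{var}(V|Z)\in[0,1].$$
At a local minimum on the sphere $\|x\|=1/\sigma$, the Lagrange conditions therefore give
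$$\|\nabla F\|\le\sigma,\qquad\partial_v^2F\ge0\quad\text{for }v\perp x.\tag{20}$$

*Approximation.* Let $p_u(z)=\mathrm P(\mathbf U=u)\phi(z-x^{\mathrm T}u)$ and $p=\sum_up_u$. Up to a constant, $F=\sum_u\int p_u\log(p_u/p)$. Each derivative of $F$ is thus the expectation of a polynomial in $(\mathbf U,V)$ and in conditional moments of $(\mathbf U,V)$ given $Z$, with at most one factor $\log\mathrm P(\mathbf U|Z)$ in each term. That factor is bounded in $L^2$, so every derivative of $F$ is bounded on $\mathbb R^K$.

Take $\|x_n\|\to\infty$, and pass to a subsequence on which every $x_n^{\mathrm T}(u-u')$ converges in $[-\infty,\infty]$. The finite limits partition $\mathcal U$ into clusters. Let $T$ be the cluster of $\mathbf U$, and let $\mathcal E$ be the span of the differences within clusters. Then $\dim\mathcal E<K$, and the projection of $x_n$ on $\mathcal E$ converges to some $y$. Since the clusters move infinitely far apart,
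$$F(x_n+z)\to H(T)+F_T(y+z),\qquad F_T(z)=H(z^{\mathrm T}\mathbf U+V\,|\,T),\tag{21}$$
where $H(T)$ is the discrete entropy. By the bounds on the derivatives, the convergence holds in $C^2$ on compact sets.

*Near a vertex.* For $x_n=w^*/\sigma_n$, the space $\mathcal E$ is orthogonal to $w^*$, has dimension $K-1$, and $y=0$. By (19), $\nabla F_T(0)=0$ and $\partial_v^2F_T(0)=\mathrm E\,\mathrm{var}(W|T)>0$ for nonzero $v\in\mathcal E$. Parametrize the sphere by $z\mapsto(\sigma^{-2}-\|z\|^2)^{1/2}w^*+z$, $z\in\mathcal E$. By (21), for small $\sigma$, a fixed small ball in this chart contains exactly one stationary point. It is a nondegenerate minimum, and it tends to 0.

*Elsewhere.* Let $x_n$ be any local minima, with $\sigma_n\to0$. By (20) and (21),
$$0=y^{\mathrm T}\nabla F_T(y)=\mathrm E\,\mathrm{var}(y^{\mathrm T}\mathbf U\,|\,y^{\mathrm T}\mathbf U+V,T).$$
So $y^{\mathrm T}\mathbf U$ is constant on each cluster, and $y=0$. If $\dim\mathcal E=K-1$, a subsequence of $x_n$ therefore enters one of the above balls. It remains to exclude $\dim\mathcal E\le K-2$.

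In that case, choose a unit vector $v$ orthogonal to $\mathcal E$ and to $x_n$. List the points $u_1,u_2,\dots$ of $\mathcal U$ so that $a_k=x_n^{\mathrm T}u_k$ is nondecreasing. Put
$$t_k=a_{k+1}-a_k,\qquad d_k=v^{\mathrm T}(u_{k+1}-u_k),\qquad\Lambda=\max_kd_k^2e^{-t_k^2/8}.$$
The differences span $\mathbb R^K$, so $\Lambda>0$. Using $p_{u_i}p_{u_j}/p\le\sqrt{p_{u_i}p_{u_j}}$, we get
$$\mathrm E\,\mathrm{var}(W|Z)\le\sum_{i<j}[v^{\mathrm T}(u_j-u_i)]^2e^{-(a_j-a_i)^2/8}\le C\Lambda .$$
Let $k$ attain the maximum. As $d_k\ne0$, the points $u_k$ and $u_{k+1}$ lie in different clusters, so $t_k\to\infty$. Within $1/t_k$ of $(a_k+a_{k+1})/2$, the functions $p$, $p_{u_k}$ and $p_{u_{k+1}}$ are all comparable to $e^{-t_k^2/8}$. There $\mathrm{var}(W|Z)\ge cd_k^2$ and $\mathrm{var}(X|Z)\ge ct_k^2$, whence
$$\mathrm E[\mathrm{var}(W|Z)\,\mathrm{var}(X|Z)]\ge ct_k\Lambda .$$
By (19), $\partial_v^2F(x_n)\le(C-ct_k)\Lambda<0$ for large $n$, contrary to (20). ∎

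For $K=2$, Theorem 2 shows that the minima listed in Lemma 3 of [2] are the only ones. In the example of Figure 3 of [2], $U_1$ takes two values and $U_2$ takes the values $0,2,8$. For small $\sigma$ there are exactly eight local minima up to sign, six of them spurious.

## 4. CONCLUSION

The two approaches complement the known existence of spurious entropy minima by statements about all local minima. For identically distributed sources, the Fourier approach shows that the number of sources that can be mixed is governed by the side lobe gap, and hence by the arithmetic of the mode centers. It gives the order of growth for every finite set of centers and the exact constant under (R). When (R) fails, only the bounds (2) are claimed. The cluster approach allows different distributions and lists every minimum, but it requires a fixed $K$, and its threshold on $\sigma$ is not explicit.
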